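# A Counting Proof that the Back Button Achieves Any Positive Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feuerverger and Rosenthal (2002) use a "back" button to steer a finite Markov chain to a prescribed positive limiting distribution. We prove their theorem from a fixed point and one telescoping sum. The only outside result needed is the strong law of large numbers for coin tossing. We also correct the irreducibility hypothesis, and show that the same proof covers every irreducible chain once the acceptance rule is adjusted.

## 1. Introduction.

Feuerverger and Rosenthal (2002) study a control problem for the Web browsing model of Fagin et al. (2001). A user may follow a random link, wait, or press the back button, and wishes to spend a fraction $f(x)$ of the time at each page $x$. Their main result (their Theorem 7) is that an explicit algorithm, BACKMET, achieves any positive $f$ on a finite state space. (Feuerverger and Rosenthal, 2004, also treat infinite spaces. Our comparisons and corrections refer only to the 2002 text.)

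Their proof finds a Metropolis-Hastings chain inside BACKMET and applies the ergodic theorem for Markov chains to it. A second limit, stated without details, accounts for the proposed moves. Two further lemmas show that a certain series solves a linear equation and is non-negative. Most of the work lies in the ergodic theorem, whose usual proof needs recurrence, a decomposition into excursions, and the relation between return times and stationary probabilities. The short routes of Asmussen and Glynn (2011) and Forré (2026) rest on Birkhoff's theorem instead.

Here we avoid Markov chain theory altogether. The properties of the series all follow from its being a fixed point (Lemma 1). We then take the ratio of observed to desired visits, and add up its decrements along the path that produced it. The total telescopes, but to leading order it is also a sum of squares, which forces the ratio to tend to 1 (Proposition 2). This proves the theorem (Theorem 3) for the same algorithm and the same series, with a slightly smaller block length.

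One hypothesis needs care. Feuerverger and Rosenthal assume that the given chain is irreducible, but their proof needs the Metropolis-Hastings chain to be irreducible. Under the first assumption alone, the statement is false. We prove it under the second, which is also necessary for all large block lengths (Proposition 4). We then obtain the full conclusion under the first assumption, by changing only the acceptance probabilities (Theorem 5).

Several ingredients are borrowed. The algorithm, the series, and equation (4) below are due to Feuerverger and Rosenthal. Giving each state its own list of independent moves is a classical device (e.g. Billingsley, 1961). The closest relative of our counting argument is the identity of Holroyd and Propp (2010, Proposition 21), which telescopes an arbitrary function along a walk driven by such lists. Our sum of squares is the standard Dirichlet form; compare Donsker and Varadhan (1975), where it governs deviations of occupation frequencies. The saving here comes from telescoping the visit ratio itself.

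## 2. Formal Definitions.

Let $P=\{p(x,y)\}$ be a transition matrix on a finite set $\mathcal X$, and write $(vP)(y)=\sum_x v(x)p(x,y)$. Let $f$ be an everywhere positive probability function on $\mathcal X$.

Given an integer $k\ge2$ and acceptance probabilities $\alpha(x,y)\in[0,1]$, the *block process* $X_0,X_1,\ldots$ starts anywhere and moves in blocks of $k$ steps. A block starting at $x$ runs as follows.

(a) Go forward, to a *proposal* $y$ drawn from $p(x,\cdot)$.

(b) With probability $\alpha(x,y)$, *accept* by waiting at $y$. Otherwise go back to $x$.

(c) Wait for $k-2$ more steps.

Write $W_j=X_{kj}$ for the starting state of block $j=0,1,\ldots$. Thus block $j$ spends one step at its proposal, and then $k-1$ steps at $W_{j+1}$.

BACKMET is the block process with the rule of Metropolis et al. (1953) and Hastings (1970),

$$\alpha(x,y)=\min\Big[1,\ \frac{t(y)\,p(y,x)}{t(x)\,p(x,y)}\Big] \tag{1}$$

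(read as 1 if the denominator vanishes), where

$$t=t_k=\frac{k}{k-1}\sum_{j=0}^\infty\Big(\frac{-1}{k-1}\Big)^j fP^j . \tag{2}$$

[Step (b) of the 2002 text prints the arguments of $\alpha$ in reverse order. We use the order required by its Section 4.]

We say that a block process *achieves* $f$ if, from every starting state, with probability 1,

$$\lim_{n\to\infty}\frac1n\,\#\{1\le i\le n;\ X_i=a\}=f(a),\qquad a\in\mathcal X .$$

By bounded convergence, this also gives $\frac1n\sum_{i=1}^n\mathbf P(X_i=a)\to f(a)$.

We shall use any $k$ for which

$$k\ge3\qquad\text{and}\qquad k\,f(x)>1\ \text{ for all }x\in\mathcal X. \tag{3}$$

Every sufficiently large $k$ qualifies.

## 3. The Series as a Fixed Point.

**Lemma 1.** *Under (3), the series (2) converges to an everywhere positive probability function $t$, and*

$$(k-1)\,t+tP=kf. \tag{4}$$

**Proof.** Let $Tv=(kf-vP)/(k-1)$. If $v$ is a probability function, then $vP\le1<kf$, so $Tv$ is an everywhere positive probability function. By induction, $T^nf$ is the sum of the first $n$ terms of (2), plus $\big(\frac{-1}{k-1}\big)^nfP^n$. Since $k\ge3$, the series converges geometrically and $T^nf\to t$. Hence $t$ is a probability function with $t=Tt$, which gives both positivity and (4). ∎

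## 4. Counting Along the Path.

For any acceptance probabilities $\alpha$, put

$$c(x,y)=t(x)\,p(x,y)\,\alpha(x,y).$$

We call $c$ *balanced* if $\sum_yc(x,y)=\sum_yc(y,x)$ for each $x$. We call it *connected* if any two states are joined by a path along whose steps $c$ is positive.

**Proposition 2.** *Under (3), if $c$ is balanced and connected, then the block process achieves $f$.*

**Proof.** Let $N_m(x)$ be the number of the first $m$ blocks which start at $x$, and let

$$u(x)=u_m(x)=\frac{N_m(x)}{m\,t(x)} .$$

Then $\sum_xt(x)u(x)=1$, and $0\le u\le1/\min t$ for all $m$.

We may generate the process by giving each state $x$, independently, an i.i.d. list of outcomes of (a) and (b), to be used in order by the blocks starting at $x$. By the strong law for coin tossing, an event of probability $q$ occurs $Nq+e(N)$ times among the first $N$ entries of a list, where $e(N)=o(N)$ with probability 1. This implies $\max_{N\le m}|e(N)|=o(m)$. So, with probability 1, for all $x$ and $y$, the first $m$ blocks contain

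$$
\begin{aligned}
m\,u(x)\,t(x)\,p(x,y)+o(m)&\quad\text{proposals from $x$ to $y$, of which}\\
m\,u(x)\,c(x,y)+o(m)&\quad\text{are accepted.}
\end{aligned}\tag{5}
$$

Fix a path for which (5) holds. The rest of the proof is deterministic.

For each $m$, add up the decrements of the single function $u=u_m$ over the first $m$ blocks. Only accepted proposals contribute, so

$$
\begin{aligned}
\frac{u(W_0)-u(W_m)}m
&=\frac1m\sum_{j=0}^{m-1}\big(u(W_j)-u(W_{j+1})\big)\\
&=\sum_{x,y}c(x,y)\,u(x)\big(u(x)-u(y)\big)+o(1)\\
&=\frac12\sum_{x,y}c(x,y)\big(u(x)-u(y)\big)^2+o(1).
\end{aligned}
$$

The last step holds because balance gives $\sum_{x,y} c(x,y)u(x)^2=\sum_{x,y} c(x,y)u(y)^2$.

The left side tends to 0. Hence $u(x)-u(y)\to0$ whenever $c(x,y)>0$, and therefore, by connectedness, for all $x$ and $y$. Since $\sum_x t(x)u(x)=1$, it follows that $u(x)\to1$ for every $x$.

Finally, each block $j$ spends $k-1$ steps at $W_{j+1}$ and one at its proposal. By (5) and (4), the number of visits to $a$ at times $1,\ldots,km$ is therefore

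$$(k-1)\,m\,t(a)+m\,(tP)(a)+o(m)=km\,f(a)+o(m).$$

An unfinished block adds fewer than $k$ visits, so the process achieves $f$. ∎

To apply this to BACKMET, say that $x$ and $y$ have a *two-way link* if $p(x,y)>0$ and $p(y,x)>0$. The irreducibility condition is:

(I) Any two states are joined by a path of two-way links.

When $t>0$, rule (1) can accept a proposal exactly when it uses a two-way link. So (I) says precisely that the Metropolis-Hastings chain $\{W_j\}$ is irreducible. We now have the main theorem.

**Theorem 3.** *Let $\mathcal X$ be finite, let $f$ be everywhere positive, and assume (I). Then for every $k$ satisfying (3), the series (2) defines a probability function $t_k$, and BACKMET with this $t_k$ achieves $f$.*

**Proof.** Under (1), $c(x,y)=\min[\,t(x)p(x,y),\ t(y)p(y,x)\,]$. This is symmetric, hence balanced. By Lemma 1 it is positive on every two-way link, hence connected. Proposition 2 now applies. ∎

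**Remark.** The earlier proof takes $k>2+1/\min f$. The threshold $1/\min f$ in (3) is the lowest that works for all $P$. Indeed, suppose $k\geq 3$ and $kf(a)<1$. Take $p(x,y)=g(y)$, where $g$ is a positive probability function with $g(a)>kf(a)$. Then (2) sums to $(kf-g)/(k-1)$, which is negative at $a$.

## 5. Chains with One-Way Links.

It remains to consider chains which are irreducible but violate (I). For these, BACKMET itself breaks down.

**Proposition 4.** *If (I) fails, then BACKMET does not achieve $f$ for any $k$ satisfying (3).*

**Proof.** Some state $a$ cannot be reached from $X_0$ by two-way links. Then no $W_j$ equals $a$, so $a$ is visited at most once per block. Its upper limiting frequency is thus at most $1/k<f(a)$. ∎

Smaller $k$ need not help. Consider the irreducible cycle $1\to2\to3\to1$, which Gillis and Van Dooren (2024) use to show that Metropolis-Hastings can destroy irreducibility. For uniform $f$, the series (2) diverges when $k=2$ and equals $f$ when $k\ge3$. Every proposal is rejected, so from state 1 the process never visits state 3. Hence Theorem 7 of Feuerverger and Rosenthal (2002) is false if irreducibility is required only of $P$.

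The fault lies only in rule (1). The blocks and the series can both be kept.

**Theorem 5.** *Let $\mathcal X$ be finite, let $f$ be everywhere positive, and let $P$ be irreducible. Then for every $k$ satisfying (3), there are acceptance probabilities for which the block process achieves $f$.*

**Proof.** By irreducibility, there is a closed path through all the states, possibly with repetitions, along whose steps $p$ is positive. Let $b(x,y)$ count its steps from $x$ to $y$. Whenever $p(x,y)>0$, set

$$\alpha(x,y)=\frac{\epsilon\,b(x,y)}{t(x)\,p(x,y)},$$

with $\epsilon>0$ small enough that all these numbers are at most 1. Then $c=\epsilon b$. This is balanced because the path is closed, and connected because the path visits every state. Proposition 2 now applies. ∎

**Remark.** If the block structure is abandoned and the stationary distribution $\pi$ of $P$ is known, then waiting alone suffices. One goes forward from $x$ with probability $\epsilon\,\pi(x)/f(x)$, and otherwise waits. This standard construction appears in Gillis and Van Dooren (2024, Theorem 2.2). It is a different algorithm, and does not yield Theorem 3.

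## 6. Summary and Extensions.

The correctness of BACKMET follows from the fixed point of Lemma 1 and the telescoping sum of Proposition 2. For large $k$, the algorithm succeeds exactly when the two-way links connect the state space (Theorem 3 and Proposition 4). With a different acceptance rule, the same argument handles every finite irreducible chain (Theorem 5).

Randomness entered only through the counts (5). The conclusions therefore persist for dependent or deterministic choices, provided that the proposals and acceptances at each state have the right long-run frequencies. Finiteness was used to choose $k$, to bound $u$, and to sum the errors in (5), so infinite state spaces would require further estimates.
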